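# Randomized Greedy Alternatives: Sparse Zeros of Monotone Operators and the Price of Determinism

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study the search for a $k$-sparse zero of a non-linear operator on a Hilbert space, using evaluations at $s$-sparse vectors and exact solutions of subproblems on $s$ coordinates. On every coordinate subspace of dimension $s$, the operator is assumed $m$-strongly monotone and $\Lambda$-Lipschitz, and its $i$-th component has slope at most $L$ in the $i$-th variable. For gradients satisfying such bounds, Orthogonal Matching Pursuit is known to succeed with $s$ of order $(L/m)k$, up to a logarithmic factor.

We prove that no deterministic algorithm extends this guarantee to operators. For $L/m=2$, large $k$ and every $s\ge k$, any such algorithm needs $\exp(\Omega(\sqrt k))$ queries, already in dimension $30s$ and with $\Lambda/m=O(s)$. In contrast, a randomized thresholding algorithm converges linearly, at a dimension-free rate, once $s$ exceeds $(1+\varepsilon)^2\max(2,L/m)\,k$ by a term logarithmic in $\Lambda/m$. For fixed $s/k>2$ and large $k$, the resulting threshold $L/m=s/k$ is sharp among all algorithms making subexponentially many queries.

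**Keywords:** Sparse representation; greedy algorithm; monotone operator; zero-finding; randomization; query complexity.

## 1 Introduction

### 1.1 Motivations

A greedy method for sparse minimization uses the objective $f$ in two ways. It reads $\nabla f$ at a sparse vector, and it makes $\nabla f$ vanish on a small set of coordinates. Dupé and Anthoine (2017) observed that both operations make sense for an operator $\mathbf T$ that is not a gradient, and extended four algorithms accordingly. Their guarantees require the sparse increments of $\mathbf T$ to be close to those of a diagonal operator.

The theory for gradients goes much further. Besides strong convexity on sparse vectors, it essentially needs only a bound on the curvature along single coordinates, which for least squares is a normalization of the columns. The interaction between coordinates may be large. It is natural to ask whether greedy methods keep this strength when there is no objective function.

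We answer this question for strongly monotone operators. Let $m$ be the restricted monotonicity constant, $L$ the largest slope along a single coordinate, and $\Lambda$ the restricted Lipschitz constant.

1. *Deterministic algorithms do not keep it.* Even when $L/m=2$, working with supports of any size $s\ge k$, they need $\exp(\Omega(\sqrt k))$ queries on operators with $\Lambda/m=O(s)$. This covers every deterministic rule for adding, removing or reweighting indices, with or without exact subproblems.
2. *Randomized algorithms do.* It is enough to evaluate $\mathbf T$ at a random rounding of the iterate. Supports of size about $\max(2,L/m)k$ suffice, up to an additive logarithm of $\Lambda/m$. The number of evaluations is polynomial in $\Lambda/m$.
3. *That size is optimal*, including the leading constant, for fixed $L/m>2$ and large $k$.

The first statement is the main result. Together with the second, it gives a superpolynomial gap between deterministic and randomized sparse zero-finding.

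### 1.2 State-of-the-art

Consider first $\mathbf T=\nabla f$ with $f$ convex. Early extensions of compressed sensing algorithms, such as that of Bahmani et al. (2013), assume a restricted condition number $\Lambda/m$ close to one. Jain et al. (2014) allow any condition number, with supports of size $O((\Lambda/m)^2k)$. Axiotis and Sviridenko (2021, 2022) make the dependence linear; see also Liu and Barber (2020). Lin et al. (2026) give conditional hardness evidence that the linear dependence cannot be improved in polynomial time.

The results closest to our question involve the coordinatewise constant $L$ (Shalev-Shwartz et al., 2010; Zhang, 2011). Suppose that $\nabla f$ satisfies the three bounds on the whole space and has a $k$-sparse zero. Zhang's theorem shows that Orthogonal Matching Pursuit (OMP) finds it in $O\big((L/m)\,k\ln(20\Lambda/m)\big)$ steps. OMP is deterministic, and its analysis follows the decrease of $f$.

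Affine operators on $\mathbb R^n$ can also be treated deterministically. One reads the matrix with $n+1$ evaluations. The transfer principle of Oliveira (2013) turns a sparse lower bound and a diagonal upper bound into a restricted eigenvalue condition, and $\ell_1$ methods then apply.

For non-linear operators without a potential, the reference for this paper is the Restricted Diagonal Property of Dupé and Anthoine (2017). Chen and Maleki (2026) analyze hard thresholding for several non-linear observation models. We are not aware of an earlier separation between deterministic and randomized algorithms for our problem, or of an earlier determination of its threshold.

We use several known ideas.

- Unbiased random sparsification is Maurey's method (Pisier, 1981). Sampling probabilities like ours appear in Wangni et al. (2018).
- Our thresholding map is firm shrinkage (Gao and Bruce, 1997) with an adaptive level. It is a rescaled proximal map of the squared $k$-support norm (Argyriou et al., 2012; McDonald et al., 2016).
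- Resisting oracles, and $\ell_p$ norms with $p$ close to one as substitutes for $\ell_1$, go back to Nemirovski and Yudin (1983).

The main new ingredient is the monotone map of Lemma 13, which no gradient can imitate.

### 1.3 Problem Formulation

We use the following notation.

- $\mathcal H$ is a real separable Hilbert space, of finite or infinite dimension, with orthonormal basis $(e_i)$. We write $x_i=\langle x,e_i\rangle$.
- $\|x\|_0$ is the cardinal of $\operatorname{supp}(x)$, and $\operatorname{supp}(x,y)=\operatorname{supp}(x)\cup\operatorname{supp}(y)$.
- $x_{|\mathcal R}$ keeps the entries of $x$ indexed by $\mathcal R$, and $x_{|k}$ keeps $k$ entries of largest modulus.
- In $\mathbb R^n$, $\mathbf 1_{\mathcal S}$ is the indicator vector of $\mathcal S$ and $\mathbf 1$ is the all-ones vector.

Given $\mathbf T:\mathcal H\to\mathcal H$ and $k\ge1$, the problem is:

$$\text{Find } x\in\mathcal H \text{ s.t. } \mathbf T(x)=0 \text{ and } \|x\|_0\le k. \tag{P1}$$

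The subproblem on a finite set $\mathcal R$ is:

$$\text{Find } x\in\mathcal H \text{ s.t. } \operatorname{supp}(x)\subseteq\mathcal R \text{ and } \mathbf T(x)_{|\mathcal R}=0. \tag{P2}$$

A *query of order $s$* is one of two operations:

- submitting $x$ with $\|x\|_0\le s$ and receiving $\mathbf T(x)$;
- submitting $\mathcal R$ with $\operatorname{card}(\mathcal R)\le s$ and receiving the solution $x$ of (P2), together with $\mathbf T(x)$.

An algorithm with *budget $N$* makes at most $N$ adaptive queries, whatever the answers, and returns a vector $\hat x$. It knows all the parameters of the problem, its other computations are free, and $\hat x$ need not be sparse. The four algorithms of Dupé and Anthoine are deterministic and make at most three queries of order $3k$ per iteration.

### 1.4 Paper Organization

Section 2 describes a randomized algorithm and its deterministic counterpart. Section 3 defines the class of operators, and Section 4 states the error bounds and lower bounds. The two principal proofs are in Section 5, and the other two are in the appendices. Section 6 gives examples.

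## 2 Two Thresholding Algorithms

### 2.1 Algorithms

Fix $\tau\in(0,1)$. We first define a thresholding map $\operatorname{Firm}(b)=(z,u)$. It returns a vector $z$ and weights $u_i\in[0,1]$, which play the role of a fractional support of size $k$.

If $\|b\|_0\le k$, then $z=b$ and $u$ is the indicator of $\operatorname{supp}(b)$. Otherwise,

$$u_i=\min\Big\{1,\frac{(|b_i|/\lambda-\tau)_+}{1-\tau}\Big\},\qquad z_i=\begin{cases}b_i&\text{if }u_i=1,\\ \lambda u_i\operatorname{sign}(b_i)&\text{if }u_i<1,\end{cases} \tag{1}$$

where $\lambda>0$ is the largest number for which $\sum_iu_i=k$.

The vector $z$ may have far more than $s$ non-zero entries, so $\mathbf T$ is not evaluated at $z$. Algorithm 1 evaluates it at a sparse random vector with mean $z$.

**Algorithm 1** Randomized Firm Thresholding (RFT)

> **Require:** $\mathbf T,k,s,r,\eta,\tau,N$.
>
> **Initialization:** $z\leftarrow0$, $u\leftarrow0$.
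>
> **repeat** $N$ times
>
> 1. $\pi_i\leftarrow\min(1,ru_i)$ for $i\in\operatorname{supp}(z)$. ▷ *Set the probabilities.*
> 2. Independently for $i\in\operatorname{supp}(z)$, set $x_i\leftarrow z_i/\pi_i$ with probability $\pi_i$. All other entries of $x$ are zero. ▷ *Draw a sparse vector.*
> 3. $b\leftarrow z-\eta\mathbf T(x)$ if $\|x\|_0\le s-k$, and $b\leftarrow z$ otherwise. ▷ *Evaluate.*
> 4. $(z,u)\leftarrow\operatorname{Firm}(b)$. ▷ *Threshold.*
>
> **Output:** $z_{|k}$.

The deterministic counterpart averages over a systematic sample (Madow, 1949). Place consecutive intervals $J_i=[c_i,c_i+\pi_i)$, $i\in\operatorname{supp}(z)$, on the half-line, starting from $0$. For $\sigma\in[0,1)$, let $x(\sigma)_i=z_i/\pi_i$ if $J_i$ meets $\sigma+\mathbb Z$, and let the other entries be zero.

**Algorithm 2** Averaged Firm Thresholding (AFT)

> As Algorithm 1, with Steps 2 and 3 replaced by
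> $$b\leftarrow z-\eta\int_0^1\mathbf T(x(\sigma))\,d\sigma .$$

### 2.2 The algorithms are well-defined

For $\lambda$ bounded away from zero, only finitely many weights in (1) are non-zero. Their sum is therefore a continuous non-increasing function of $\lambda$. It vanishes for large $\lambda$ and tends to $\|b\|_0>k$ as $\lambda\to0$. Hence the required level exists.

In all cases $\operatorname{supp}(z)=\{i:u_i>0\}$ is finite and $\sum_i\pi_i\le rk$. The function $x(\sigma)$ takes at most $\|z\|_0+1$ values, each with at most $\lceil rk\rceil$ non-zero entries. An iteration of RFT thus costs at most one evaluation. An iteration of AFT costs finitely many, and at most $n+1$ in $\mathbb R^n$.

## 3 The Bounded Diagonal Property

### 3.1 Definition

**Definition 1** (Bounded Diagonal Property). *Let $0<m\le L\le\Lambda$. The operator $\mathbf T$ has the* Bounded Diagonal Property *(BDP) of order $s$ with constants $(m,L,\Lambda)$ if, whenever $\operatorname{card}(\operatorname{supp}(x,y))\le s$,*

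$$\langle\mathbf T(x)-\mathbf T(y),x-y\rangle\ge m\|x-y\|^2, \tag{2}$$

$$\langle\mathbf T(x)-\mathbf T(y),x-y\rangle\le L\|x-y\|^2\quad\text{if }\|x-y\|_0=1, \tag{3}$$

$$\|\mathbf T(x)-\mathbf T(y)\|\le\Lambda\|x-y\|. \tag{4}$$

*We write $\kappa=\max(2,L/m)$ and $K=\Lambda/m$.*

For a differentiable operator, (3) bounds the diagonal entries of the Jacobian.

**Remark 2.** Under the BDP, (P2) has exactly one solution when $\operatorname{card}(\mathcal R)\le s$. Indeed, $x\mapsto x-(m/\Lambda^2)\mathbf T(x)_{|\mathcal R}$ is a contraction of the space of vectors supported in $\mathcal R$. By (2), Problem (P1) has at most one solution when $s\ge2k$.

### 3.2 Links with other criteria

The Uniform Restricted Diagonal Property with the identity asks that
$$\|\mathbf T(x)-\mathbf T(y)-(x-y)\|\le\alpha\|x-y\|$$
on the same pairs. For $\alpha<1$ it implies the BDP with constants $(1-\alpha,1+\alpha,1+\alpha)$. Conditions (2) and (4) are those of Theorem 6 in Dupé and Anthoine (2017), again with the identity. In that case their convergence theorems need $K$ to be below an absolute constant, whereas here it is arbitrary. Their criterion also allows unknown diagonal operators with entries of either sign, which we do not consider.

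For $\mathbf T(x)=A^{\mathsf T}(Ax-y)$, condition (2) is the lower half of the Restricted Isometry Property, and $L$ is the largest squared column norm.

## 4 Theoretical Guarantees

### 4.1 Error bounds

Both bounds consist of a geometrically decreasing term and an incompressible error. The latter vanishes when $x^\star$ solves (P1).

**Theorem 3.** *Let $0<\varepsilon\le1$. Assume that $\mathbf T$ has the BDP of order $s$ with*

$$s\ge(1+\varepsilon)^2\kappa k+\frac2\varepsilon\ln\frac{80K}{\varepsilon}. \tag{5}$$

*Run RFT with $r=(1+\varepsilon)(\kappa-1)$, $\eta=\varepsilon m/(12\Lambda^2)$ and $\tau=2\eta m(1-\varepsilon/4)$. For every $k$-sparse $x^\star$, the output $\hat x$ after $N$ iterations satisfies*

$$\mathbb E\|\hat x-x^\star\|^2\le5\Big(1-\frac{\varepsilon^2}{72K^2}\Big)^N\|x^\star\|^2+\frac{175}{\varepsilon^2m^2}\big\|\mathbf T(x^\star)_{|2k}\big\|^2. \tag{6}$$

For the deterministic algorithm, $K$ takes the place of $\kappa$.

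**Theorem 4.** *Assume that $\mathbf T$ has the BDP of order $s\ge6Kk$. Run AFT with $r=2K$, $\eta=m/(12\Lambda^2)$ and $\tau=\frac32\eta m$. All its queries have order $s$, and (6) holds with $\varepsilon=1$ and without expectation.*

### 4.2 Lower bounds

The main theorem shows that this replacement of $\kappa$ by $K$ is not a defect of AFT.

**Theorem 5.** *Let $k,s,N$ be integers with $s\ge k$ and $8\le N<e^{k/4}$. Put*

$$n=30s,\qquad\theta=\frac{200\ln^2N}{k}.$$

*Consider any deterministic algorithm on $\mathbb R^n$ with queries of order $s$ and budget $N-1$. There is an operator $\mathbf T$ such that:*

1. *$\mathbf T$ has the BDP of every order, with constants $(1,\,1+\theta,\,1+n\theta)$;*
2. *the unique zero $x^\star$ of $\mathbf T$ is the indicator of a set of $k$ coordinates;*
3. *the output of the algorithm satisfies $\|\hat x-x^\star\|>\frac12\|x^\star\|$.*

With a budget polynomial in $k$, deterministic algorithms therefore fail already for $L/m=1+O(\ln^2k/k)$. The hard operators have
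$$s=\frac{(K-1)k}{6000\ln^2N},$$
so the order in Theorem 4 is optimal up to a factor $O(\ln^2N)$ in the range of Theorem 5.

**Corollary 6.** *Let $k\ge1000$, $s\ge9k$ and $0<\zeta\le\frac12$. Consider the operators on $\mathbb R^{30s}$ that have a $k$-sparse zero $x^\star$ and the BDP of every order with constants $(1,2,30s+1)$. Allow queries of order $s$.*

- *On each of them, RFT achieves $\|\hat x-x^\star\|\le\zeta\|x^\star\|$ with probability at least $0.99$, using $O(s^2\ln(1/\zeta))$ evaluations.*
- *A deterministic algorithm that achieves $\|\hat x-x^\star\|\le\frac12\|x^\star\|$ on all of them has budget at least $\lfloor\exp\sqrt{k/200}\rfloor$.*

*Proof.* Condition (5) holds with $\varepsilon=1$, because $s-8k\ge s/9\ge2\ln(80(30s+1))$ for $s\ge9000$. The first claim follows from (6) and Markov's inequality. For the second, apply Theorem 5 with $N=\lfloor\exp\sqrt{k/200}\rfloor$, for which $\theta\le1$. □

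Take for example $s=k^2$ with $k$ large. By Zhang's theorem, OMP solves all the *gradients* in this class with $O(k\ln k)$ queries. The gap in Corollary 6 is thus caused by the absence of a potential.

The last result shows that randomized algorithms cannot improve on (5).

**Theorem 7.** *Let $s=tk$ be an integer with $t\ge2$, let $0<\varepsilon\le\frac12$, and put $n=\lceil8ts/\varepsilon\rceil$. There is a random operator on $\mathbb R^n$ which always has a $k$-sparse zero $x^\star$ and the BDP of order $s$ with constants*

$$\big(1-\varepsilon,\ (1+2/k)\,t,\ 15t/\sqrt\varepsilon\big),$$

*and has the following property. Any algorithm, possibly randomized, with queries of order $s$ and budget $N$ achieves $\|\hat x-x^\star\|\le\frac12\|x^\star\|$ with probability at most $(N+1)e^{-\varepsilon k/t}$.*

**Remark 8.** Fix $t=s/k>2$ and $L/m$, and let $k\to\infty$. If $L/m<t$ and $K$ is polynomial in $k$, Theorem 3 gives a polynomial number of evaluations. If $L/m>t$, Theorem 7 requires $e^{\Omega(k)}$ queries, already for a sufficiently large constant $K$. The threshold is therefore exactly $L/m=s/k$.

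**Remark 9.** Under the BDP of order $s$, evaluations at dense vectors do not remove the lower bounds. Let $\Pi(x)$ be the soft thresholding of $x$ at its $(s+1)$-th largest modulus. This is a $(1+\sqrt{2s})$-Lipschitz retraction onto the $s$-sparse vectors. If $\mathbf T$ is one of our hard operators, then $\mathbf T\circ\Pi$ is globally Lipschitz and agrees with $\mathbf T$ on $s$-sparse vectors. Every evaluation of $\mathbf T\circ\Pi$ is a query of order $s$ to $\mathbf T$.

## 5 Proofs

Sections 5.1 and 5.2 prove Theorem 3. Sections 5.3 to 5.5 prove Theorem 5.

### 5.1 Two lemmas on one iteration

Fix a $k$-sparse $x^\star$. To a pair $(z,u)$ produced by $\operatorname{Firm}$, associate

$$U=\|z-x^\star\|^2,\qquad V=\sum_{i\in\operatorname{supp}(z)}z_i^2\Big(\frac1{u_i}-1\Big).$$

The first lemma shows that thresholding gains a multiple of $V$. The second shows that sampling loses a multiple of $V$ governed by $L$.

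**Lemma 10** (Thresholding). *If $(z,u)=\operatorname{Firm}(b)$, then*

$$2\langle b-z,z-x^\star\rangle\ge\tau(V-U), \tag{7}$$

$$|\langle\xi,z-x^\star\rangle|\le\|\xi_{|2k}\|\sqrt{U+V}\qquad\text{for all }\xi\in\mathcal H. \tag{8}$$

*Proof.* If $\|b\|_0\le k$, then $z=b$ and $V=0$, so (7) holds. Otherwise put $d=(b-z)/\tau$ and $v_i=|z_i|(\lambda-|z_i|)_+$. From (1),

$$u_i=\min(1,|z_i|/\lambda),\qquad V=\sum_iv_i,\qquad d_iz_i=v_i,\qquad|d_i|\le(\lambda-|z_i|)_+ .$$

Let $Q_i=2d_i(z_i-x_i^\star)+(z_i-x_i^\star)^2-v_i$. If $x_i^\star=0$, then $Q_i=v_i+z_i^2\ge\lambda^2u_i$. If $x_i^\star\ne0$, completing the square gives

$$Q_i\ge-d_i^2-v_i\ge-\lambda(\lambda-|z_i|)_+=\lambda^2(u_i-1).$$

Hence $\sum_iQ_i\ge\lambda^2(k-\|x^\star\|_0)\ge0$, which is (7).

For (8), let $\bar u_i=1$ on $\operatorname{supp}(x^\star)$ and $\bar u_i=u_i$ elsewhere. These weights lie in $[0,1]$ and sum to at most $2k$, so $\sum_i\bar u_i\xi_i^2\le\|\xi_{|2k}\|^2$. Moreover, $z-x^\star$ vanishes where $\bar u$ does, and
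$$\sum_{\bar u_i>0}\frac{(z_i-x_i^\star)^2}{\bar u_i}\le U+V.$$
The Cauchy–Schwarz inequality concludes. □

For $r\ge1$, the vector $x$ of Step 2 has mean $z$ and variance

$$W=\mathbb E\|x-z\|^2=\sum_{i\in\operatorname{supp}(z)}z_i^2\Big(\frac1{\pi_i}-1\Big)\le\frac Vr. \tag{9}$$

In particular $\mathbb E\|x-x^\star\|^2=U+W$.

**Lemma 11** (Sampling). *Assume the BDP of order $s$. Put $q=s-k$ and $R(x)=\mathbf T(x)-\mathbf T(x^\star)$. Let $\chi$ be the indicator of $\|x\|_0\le q$, and suppose $\mathbb P(\|x\|_0\ge q-1)\le\delta$. Then*

$$\mathbb E\big[\chi\langle R(x),z-x^\star\rangle\big]\ge mU-(L-m)W-2\delta\Lambda(U+W), \tag{10}$$

$$\mathbb E\big[\chi\|R(x)\|^2\big]\le\Lambda^2(U+W). \tag{11}$$

*Proof.* When $\chi=1$, the BDP applies to the pair $(x,x^\star)$. This gives (11).

Let $x^{(i)}$ be $x$ with its $i$-th entry set to zero. The event $\|x\|_0\ge q$ implies $\|x^{(i)}\|_0\ge q-1$, which is independent of $x_i$ and has probability at most $\delta$. Summing over coordinates, we get for every fixed $y$

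$$\mathbb E\big[1_{\{\|x\|_0\ge q\}}\|x-y\|^2\big]\le\delta\,\mathbb E\|x-y\|^2. \tag{12}$$

Together with (2), this yields

$$\mathbb E\big[\chi\langle R(x),x-x^\star\rangle\big]\ge m(1-\delta)(U+W). \tag{13}$$

Next, fix $i\in\operatorname{supp}(z)$, put $a=z_i/\pi_i$, and condition on $x^{(i)}$. If $\|x^{(i)}\|_0<q$, then $\chi=1$ for both values of $x_i$. The conditional mean of $\chi R(x)_i(x_i-z_i)$ is then

$$\pi_i(1-\pi_i)\,a\,\big(\mathbf T(x^{(i)}+ae_i)-\mathbf T(x^{(i)})\big)_i\le L\,z_i^2\Big(\frac1{\pi_i}-1\Big),$$

by (3). If $\|x^{(i)}\|_0\ge q$, then $\chi=1$ forces $\|x\|_0=q$. Summing over $i$,

$$\mathbb E\big[\chi\langle R(x),x-z\rangle\big]\le LW+\mathbb E\big[1_{\{\|x\|_0=q\}}\|R(x)\|\,\|x-z\|\big]\le LW+\delta\Lambda(U+W).$$

The last step uses (4), Cauchy–Schwarz and (12). Subtracting this from (13) and using $m\le\Lambda$ gives (10). □

### 5.2 Proof of Theorem 3 (error bound on RFT)

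Put $\gamma=\varepsilon/12$ and $h=2\eta m=2\gamma/K^2\le\frac16$, so that $\tau=h(1-3\gamma)$. Let $\xi=\mathbf T(x^\star)$ and $\nu=\|\xi_{|2k}\|$. We condition on the current pair $(z,u)$ and mark the next one with a superscript $+$.

**Size of the sample.** The variable $\|x\|_0$ is a sum of independent Bernoulli variables with mean at most $rk$. Hence $\mathbb E(1+\varepsilon)^{\|x\|_0}\le e^{\varepsilon rk}$. Since $2\ln(80/48)>1$, condition (5) gives

$$q-1\ge(1+\varepsilon)rk+\frac2\varepsilon\ln\frac{48K}\varepsilon .$$

By Markov's inequality and $\ln(1+\varepsilon)\ge\varepsilon/(1+\varepsilon)$, Lemma 11 applies with $\delta=\varepsilon/(48K)=\gamma/(4K)$.

**Evaluation (Steps 1 to 3).** Let $b'=b+\eta\chi\xi=z-\eta\chi R(x)$. Lemma 11 gives

$$\mathbb E\|b'-x^\star\|^2\le(1-h)U+2\eta(L-m)W+(4\eta\delta\Lambda+\eta^2\Lambda^2)(U+W).$$

Our parameters satisfy $4\eta\delta\Lambda=\eta^2\Lambda^2=\gamma h/2$. By (9), we have $W\le V$ and
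$$2\eta(L-m)W\le\frac{hV}{1+\varepsilon}\le h(1-6\gamma)V.$$
Therefore

$$\mathbb E\|b'-x^\star\|^2\le(1-h+\gamma h)U+h(1-5\gamma)V. \tag{14}$$

**Thresholding (Step 4).** Expanding the square around $z^+$ and applying Lemma 10,

$$\begin{aligned}\|b'-x^\star\|^2&\ge U^++2\langle b-z^+,z^+-x^\star\rangle+2\eta\chi\langle\xi,z^+-x^\star\rangle\\&\ge(1-\tau)U^++\tau V^+-\frac{h\nu}m\sqrt{U^++V^+}\\&\ge(1-h+2\gamma h)U^++h(1-4\gamma)V^+-\frac{h\nu^2}{4\gamma m^2}.\end{aligned} \tag{15}$$

**Recursion.** Define $\Phi=(1-h+2\gamma h)U+h(1-4\gamma)V$, so that $\frac56U\le\Phi\le U+V$. The right-hand side of (14) equals $\Phi-\gamma h(U+V)$. Thus (14) and (15) give

$$\mathbb E\,\Phi^+\le(1-\gamma h)\Phi+\frac{h\nu^2}{4\gamma m^2}.$$

**Error bound.** Initially $\Phi\le\|x^\star\|^2$, and $\gamma h=\varepsilon^2/(72K^2)$. After $N$ iterations,

$$\mathbb E\,\Phi\le\Big(1-\frac{\varepsilon^2}{72K^2}\Big)^N\|x^\star\|^2+\frac{36\nu^2}{\varepsilon^2m^2}.$$

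Since $z_{|k}$ is a best $k$-sparse approximation of $z$, we have $\|z_{|k}-x^\star\|^2\le4U\le\frac{24}5\Phi$. This proves (6). □

### 5.3 Hiding a support

Both lower bounds use the following facts.

**Lemma 12.** *Let $0<\omega\le\frac14$, $s\ge k$ and $n\ge e^2s/\omega$. Let $\mathcal S^\star$ be a uniformly random $k$-subset of $\{1,\dots,n\}$ and $x^\star=\mathbf 1_{\mathcal S^\star}$.*

1. *If $\mathcal S$ is a fixed set of at most $s$ indices, then $\mathbb P\big(\operatorname{card}(\mathcal S\cap\mathcal S^\star)\ge\omega k\big)\le e^{-\omega k}$.*
2. *Let $\hat{\mathcal S}$ index $k$ largest entries, in signed value, of a vector $\hat x$. If $\operatorname{card}(\hat{\mathcal S}\cap\mathcal S^\star)\le k/4$, then $\|\hat x-x^\star\|>\frac12\|x^\star\|$.*

*Proof.* With $j=\lceil\omega k\rceil$, the probability is at most
$$\binom kj\Big(\frac sn\Big)^j\le\Big(\frac{es}{\omega n}\Big)^j\le e^{-j}.$$

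For the second claim, match the elements $i$ of $\mathcal S^\star\setminus\hat{\mathcal S}$ with the elements $i'$ of $\hat{\mathcal S}\setminus\mathcal S^\star$. Each pair has $\hat x_{i'}\ge\hat x_i$, so $(1-\hat x_i)^2+\hat x_{i'}^2\ge\frac12$. There are at least $3k/4$ pairs, whence $\|\hat x-x^\star\|^2\ge3k/8>k/4$. □

### 5.4 A monotone map on the simplex

The adversary of Theorem 5 will create one vector per query and answer with a mixture of these vectors. The mixture is selected by a penalty $B$ with three features. It must vary slowly with the query. Later vectors must not alter earlier answers. Finally, the last vector must be able to take all the weight at a bounded cost.

Let $\Delta_N$ be the probability simplex in $\mathbb R^N$. Let $\Delta_t$ be its face of vectors supported in $\{1,\dots,t\}$, and let $w^\star=(0,\dots,0,1)$.

**Lemma 13.** *For $N\ge8$ there is a continuous map $B:\Delta_N\to\mathbb R^N$ such that, with $\mu=1/(33\ln^2N)$:*

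1. *$\langle B(w)-B(w'),w-w'\rangle\ge\mu\|w-w'\|_1^2$ for all $w,w'\in\Delta_N$;*
2. *$B_j(w)\ge B_t(w)$ whenever $w\in\Delta_t$ and $j>t$;*
3. *$B_N(w^\star)-B_j(w^\star)\le3$ for all $j$.*

*Proof.* Put $\ell=\ln N>2$, $\alpha=1-1/\ell$ and $p=2/(1+\alpha)$. Then

$$\tfrac12<\alpha<1,\qquad p\alpha=2-p,\qquad p-1\ge\frac1{2\ell}.$$

For $w\in\Delta_N$, let $y_j=w_j^p$. For $1\le j\le N+1$, define the tail sums

$$G_j=\sum_{l\ge j}w_l,\qquad P_j=N^{-1/\alpha}+\sum_{l\ge j}y_l .$$

For $1\le j\le N$, set

$$a_j=\int_0^1(P_{j+1}+\sigma y_j)^\alpha\,d\sigma,\qquad B_j(w)=w_j^{p-1}a_j-G_j-G_{j+1}+\frac jN. \tag{16}$$

This map is continuous on $\Delta_N$ and smooth where all the $w_j$ are positive.

*Proof of 2.* Let $w\in\Delta_t$. For $j>t$ we have $B_j(w)=j/N\ge(t+1)/N$. By subadditivity of the power $\alpha$,
$$a_t\le(N^{-1/\alpha}+w_t^p)^\alpha\le\frac1N+w_t^{2-p}.$$
Since $G_t=w_t$ and $G_{t+1}=0$, it follows that

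$$B_t(w)\le\frac1N+w_t-w_t+\frac tN=\frac{t+1}N. \tag{17}$$

*Proof of 3.* Inequality (17) with $t=N$ gives $B_N(w^\star)\le1+1/N$. For $j<N$, we have $B_j(w^\star)=-2+j/N\ge-2+1/N$.

*Proof of 1.* Let all $w_j$ be positive and let $v$ satisfy $\sum_jv_j=0$. Denote derivatives in the direction $v$ by dots. It suffices to prove

$$\sum_jv_j\dot B_j\ge\mu\|v\|_1^2. \tag{18}$$

Indeed, integration along segments then gives the claim in the relative interior, and continuity extends it to $\Delta_N$.

Since $v_j=\dot G_j-\dot G_{j+1}$, we have
$$\sum_jv_j(\dot G_j+\dot G_{j+1})=\dot G_1^2-\dot G_{N+1}^2=0.$$
Using $\dot y_j=pw_j^{p-1}v_j$, we obtain

$$\sum_jv_j\dot B_j=(p-1)\sum_jw_j^{p-2}a_jv_j^2+\frac1p\sum_j\dot y_j\dot a_j. \tag{19}$$

We first show that the last sum is non-negative. Consider

$$F_j(\sigma)=\frac\alpha2(P_{j+1}+\sigma y_j)^{\alpha-1}(\dot P_{j+1}+\sigma\dot y_j)^2.$$

The factor with exponent $\alpha-1$ decreases in $\sigma$, so

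$$F_j'(\sigma)\le\alpha(P_{j+1}+\sigma y_j)^{\alpha-1}(\dot P_{j+1}+\sigma\dot y_j)\,\dot y_j .$$

The integral of the right-hand side over $[0,1]$ is $\dot y_j\dot a_j$. Hence

$$\dot y_j\dot a_j\ge F_j(1)-F_j(0)=\frac\alpha2\big(P_j^{\alpha-1}\dot P_j^2-P_{j+1}^{\alpha-1}\dot P_{j+1}^2\big).$$

These terms telescope, and $\dot P_{N+1}=0$. Their sum is $\frac\alpha2P_1^{\alpha-1}\dot P_1^2\ge0$.

We now bound the first sum in (19). Let $\rho_j=y_j/P_j\in(0,1)$. Since $P_{j+1}+\sigma y_j\ge\sigma P_j$, we have $a_j\ge P_j^\alpha/2$. Also $w_j^{p-2}=y_j^{-\alpha}$. By Cauchy–Schwarz,

$$\sum_jv_j\dot B_j\ge\frac1{4\ell}\sum_j\frac{v_j^2}{\rho_j^\alpha}\ge\frac{\|v\|_1^2}{4\ell\sum_j\rho_j^\alpha}. \tag{20}$$

We have $\rho_j=1-P_{j+1}/P_j\le\ln(P_j/P_{j+1})$, so

$$\sum_j\rho_j\le\ln\frac{P_1}{P_{N+1}}\le\ln(1+N^2)\le2\ell+1.$$

Moreover $\rho^\alpha\le e\max(\rho,1/N)$ on $[0,1]$, because $N^{1-\alpha}=e$. Thus $\sum_j\rho_j^\alpha\le e(2\ell+2)\le3e\ell$. As $12e<33$, inequality (20) gives (18). □

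**Remark 14.** No gradient has these properties with a comparable $\mu$. Suppose $B=\nabla\psi$. Properties 1 and 2 make $\psi$ increase by at least $\mu/2$ from each vertex of the simplex to the next. Property 3 and convexity bound the total increase by $3$, so $\mu\le6/(N-1)$.

The map (16) is built instead from coordinate-increment discrete gradients, in the sense of Itoh and Abe (1988). Up to a normalization and the two offsets, it is the discrete gradient of $\|w\|_p^2$ minus that of $\|w\|_1^2$.

### 5.5 Proof of Theorem 5 (lower bound for deterministic algorithms)

Take $B$ and $\mu$ from Lemma 13, and put $\beta=k/6$. Then $1/(\beta\mu)=198\ln^2N/k\le\theta$.

**A family of operators.** Let $1\le t\le N$ and $g_1,\dots,g_t\in[0,2]^n$. For $x\in\mathbb R^n$ and $w\in\Delta_t$, the *score* of the index $j$ is

$$\langle g_j,x\rangle-\beta B_j(w).$$

Call $w$ a *$t$-equilibrium at $x$* if every index in its support has maximal score among $1,\dots,t$. Equivalently,

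$$\sum_{j\le t}\big(\beta B_j(w)-\langle g_j,x\rangle\big)(w_j'-w_j)\ge0\qquad\text{for all }w'\in\Delta_t .$$

A variational inequality for a continuous map on a non-empty compact convex subset of a Euclidean space has a solution (Hartman and Stampacchia, 1966). So a $t$-equilibrium exists.

Let $w,w'$ be $t$-equilibria at $x,x'$, and put $D=\sum_j(w_j-w_j')g_j$. Adding their two inequalities and using Property 1 gives

$$\langle D,x-x'\rangle\ge\beta\mu\|w-w'\|_1^2. \tag{21}$$

In particular, the equilibrium at $x$ is unique. Denote it by $w^t(x)$ and define

$$\mathbf T_t(x)=x+\sum_{j\le t}w_j^t(x)\,g_j-2\cdot\mathbf 1 .$$

**Each $\mathbf T_t$ has the BDP.** We have $\mathbf T_t(x)-\mathbf T_t(x')=x-x'+D$, so (21) gives (2) with $m=1$.

The entries of $w-w'$ sum to zero, so $D=\sum_j(w_j-w_j')(g_j-\mathbf 1)$. Since $g_j-\mathbf 1\in[-1,1]^n$, it follows that $\|D\|_\infty\le\|w-w'\|_1$. By (21),

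$$\|D\|_\infty^2\le\theta\,\langle D,x-x'\rangle. \tag{22}$$

This implies $\|D\|_\infty\le\theta\|x-x'\|_1$, which gives (3) with $L=1+\theta$. It also implies $\|D\|^2\le n\theta\|D\|\,\|x-x'\|$, which gives (4) with $\Lambda=1+n\theta$. No sparsity was used.

**Answering the queries.** By adding idle queries, we may assume that the algorithm makes exactly $N-1$ of them. At the $t$-th query we choose a set $\mathcal S_t$ of at most $s$ indices and put $g_t=2\cdot\mathbf 1_{\mathcal S_t}$.

- If the query is an evaluation at $x^t$, take $\mathcal S_t=\{i:x_i^t>0\}$ and answer $\mathbf T_t(x^t)$.
- If the query is a subproblem on $\mathcal R$, take $\mathcal S_t=\mathcal R$. Answer with the solution $x^t$ of (P2) for $\mathbf T_t$, and with $\mathbf T_t(x^t)$.

In the second case $x^t$ is non-negative, because for $i\in\mathcal R$
$$x_i^t=2-\sum_jw_j^t(x^t)(g_j)_i\ge0.$$
In both cases, therefore,

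$$\langle g_t,x^t\rangle=\max_{g\in[0,2]^n}\langle g,x^t\rangle. \tag{23}$$

**Later choices preserve the answers.** Let $g_{t+1},\dots,g_N$ be arbitrary vectors of $[0,2]^n$, and let $w=w^t(x^t)$. For $j>t$, (23) and Property 2 give

$$\langle g_j,x^t\rangle-\beta B_j(w)\le\langle g_t,x^t\rangle-\beta B_t(w).$$

No new index has a higher score than the index $t$. Hence $w$ is also the $N$-equilibrium at $x^t$, and

$$\mathbf T_N(x^t)=\mathbf T_t(x^t).$$

By Remark 2, subproblems have unique solutions. All the answers given are thus correct for $\mathbf T_N$, whichever $g_N\in[0,2]^n$ is chosen. The algorithm is deterministic, so on $\mathbf T_N$ it makes these same queries and returns a vector $\hat x$ that does not depend on $g_N$.

**Planting the zero.** Let $\hat{\mathcal S}$ index $k$ largest entries of $\hat x$. Apply Lemma 12 with $\omega=\frac14$, which is allowed since $30>4e^2$. As $Ne^{-k/4}<1$, some $k$-set $\mathcal S^\star$ meets each of the $N$ sets $\mathcal S_1,\dots,\mathcal S_{N-1},\hat{\mathcal S}$ in fewer than $k/4$ points. Put

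$$x^\star=\mathbf 1_{\mathcal S^\star},\qquad g_N=2\cdot\mathbf 1-x^\star,\qquad\mathbf T=\mathbf T_N .$$

We have $\langle g_N,x^\star\rangle=k$ and $\langle g_j,x^\star\rangle\le k/2$ for $j<N$. By Property 3, at $(x^\star,w^\star)$ the score of $N$ exceeds that of $j$ by at least $k/2-3\beta=0$. Thus $w^N(x^\star)=w^\star$, and

$$\mathbf T(x^\star)=x^\star+g_N-2\cdot\mathbf 1=0.$$

This zero is unique by strong monotonicity. Finally, Lemma 12 gives $\|\hat x-x^\star\|>\frac12\|x^\star\|$. □

## 6 Examples

We give two families of non-gradient operators for which $L$ can be much smaller than $\Lambda$.

### 6.1 Measurements with non-linear cross-talk

Let $A\in\mathbb R^{M\times n}$ have unit columns and satisfy $\|Ax\|^2\ge c\|x\|^2$ for $s$-sparse $x$. Suppose that we observe $y=\Psi(Ax^\star)+\phi$, where $x^\star$ is $k$-sparse and $\phi$ is noise. The known distortion $\Psi:\mathbb R^M\to\mathbb R^M$ is $m_\Psi$-strongly monotone and $L_\Psi$-Lipschitz. It may couple the measurements and need not be a gradient. In the spirit of Juditsky and Nemirovski (2019), take

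$$\mathbf T(x)=A^{\mathsf T}(\Psi(Ax)-y).$$

We have
$$\langle\mathbf T(x)-\mathbf T(x'),x-x'\rangle=\langle\Psi(Ax)-\Psi(Ax'),A(x-x')\rangle$$
and $\|A\|^2\le n$. Hence $\mathbf T$ has the BDP of order $s$ with constants $(cm_\Psi,L_\Psi,nL_\Psi)$.

For fixed $\varepsilon$, Theorem 3 applies when $s\ge(1+\varepsilon)^2\kappa k+O(\ln(n\kappa))$, where $\kappa=\max(2,L_\Psi/(cm_\Psi))$. The incompressible error is proportional to $\|(A^{\mathsf T}\phi)_{|2k}\|$. No upper restricted isometry bound is needed, so the columns may share a large common component.

### 6.2 Sparse saddle points

The saddle points of $f_1(x_1)+\langle x_1,Cx_2\rangle-f_2(x_2)$, with $f_1,f_2$ convex and differentiable and $C$ bounded, are the zeros of

$$\mathbf T(x_1,x_2)=\big(\nabla f_1(x_1)+Cx_2,\ \nabla f_2(x_2)-C^*x_1\big).$$

Assume that both gradients have the BDP of order $s$ with constants $(m,L,\Lambda)$. The coupling cancels in (2) and (3), so $\mathbf T$ has it with constants $(m,L,\Lambda+\|C\|)$. The order required by Theorem 3 grows only logarithmically with $\|C\|$.

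## 7 Conclusion

Replacing a gradient by a monotone operator changes what deterministic sparse algorithms can do. In the query model, the support size they need is governed, up to logarithms, by the full restricted Lipschitz constant. Randomized algorithms need essentially only the diagonal constant, and for fixed $s/k>2$ their threshold is exactly $L/m=s/k$.

Three questions remain open. For $L/m=2$ and $s=O(k)$, in dimension $30s$, the deterministic complexity lies between $\exp(\Omega(\sqrt k))$ and the $\exp(O(k))$ cost of trying every support. We have not determined the randomized threshold for $s\le2k$. Finally, our lower bounds concern queries, and do not exclude deterministic methods that exploit an explicit formula for $\mathbf T$.

## A Error bound on AFT

*Proof of Theorem 4.* Let $\sigma,\sigma'$ be independent and uniform on $[0,1)$, and put $x=x(\sigma)$, $x'=x(\sigma')$. Each entry of $x$ has the same law as in RFT, so $\mathbb Ex=z$ and (9) holds. Both vectors have at most $\lceil2Kk\rceil\le3Kk$ non-zero entries. The BDP thus applies to $(x,x')$ and to $(x,x^\star)$.

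With $R$ as in Lemma 11,

$$\mathbb E\langle R(x),x-z\rangle=\tfrac12\mathbb E\langle\mathbf T(x)-\mathbf T(x'),x-x'\rangle\le\Lambda W,$$

while $\mathbb E\langle R(x),x-x^\star\rangle\ge m(U+W)$. Hence $\bar R=\mathbb ER(x)$ satisfies

$$\langle\bar R,z-x^\star\rangle\ge mU-(\Lambda-m)W,\qquad\|\bar R\|^2\le\Lambda^2(U+W).$$

Use the notation of Section 5.2 with $\varepsilon=1$, and let $b'=b+\eta\xi=z-\eta\bar R$. Since $r=2K$,
$$2\eta(\Lambda-m)W\le\frac{hV}2=h(1-6\gamma)V.$$
So (14) holds without expectation. Inequality (15) holds with $\chi=1$, and the recursion is unchanged. □

## B Lower bound for randomized algorithms

*Proof of Theorem 7.* Put $\omega=\varepsilon/t\le\frac14$, so that $n\ge e^2s/\omega$. Take $\mathcal S^\star$ and $x^\star$ as in Lemma 12. Define

$$\vartheta(x)=\frac1{(1-\omega)k}\Big(\sum_{i\in\mathcal S^\star}\min(|x_i|,1)-\omega k\Big)_+,\qquad v=2\cdot\mathbf 1-tx^\star,$$

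$$\mathbf T^0(x)=tx-2\cdot\mathbf 1,\qquad\mathbf T(x)=\mathbf T^0(x)+\vartheta(x)\,v .$$

Since $\vartheta(x^\star)=1$, we have $\mathbf T(x^\star)=0$.

**The BDP.** Let $\operatorname{card}(\operatorname{supp}(x,y))\le s$. Write $x-y=d+d'$, where $d$ is supported in $\mathcal S^\star$ and $d'$ outside it. Then

$$|\vartheta(x)-\vartheta(y)|\le\frac{\|d\|_1}{(1-\omega)k},\qquad|\langle v,x-y\rangle|\le(t-2)\|d\|_1+2\|d'\|_1. \tag{24}$$

Let $j=\|d\|_0\le k$. We have $\|d'\|_0\le tk-j$, and $j(tk-j)\le(t-1)k^2$ because $t\ge2$. Therefore

$$\frac{\|d\|_1}k\big((t-2)\|d\|_1+2\|d'\|_1\big)\le(t-2)\|d\|^2+2\sqrt{t-1}\,\|d\|\,\|d'\|\le(t-1)\|x-y\|^2.$$

Thus (2) holds with constant
$$t-\frac{t-1}{1-\omega}=\frac{1-\varepsilon}{1-\omega}\ge1-\varepsilon.$$

Since $\|v\|_\infty\le t$, the first inequality in (24) gives (3) with $L=t+2t/k$. It also shows that $\mathbf T$ is globally Lipschitz with constant $t+2\|v\|/\sqrt k$. We have $\|v\|^2\le4n+t^2k$ and $n/k\le9t^2/\varepsilon$, so this constant is at most $3t+12t/\sqrt\varepsilon\le15t/\sqrt\varepsilon$.

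**The queries.** Fix the random choices of the algorithm and run it on $\mathbf T^0$. Let $\mathcal S_1,\dots,\mathcal S_N$ be the supports of its evaluation points or the sets of its subproblems. Let $\hat{\mathcal S}$ index $k$ largest entries of its output. These sets do not depend on $\mathcal S^\star$.

By Lemma 12, with probability at least $1-(N+1)e^{-\omega k}$, each of them meets $\mathcal S^\star$ in fewer than $\omega k$ points. On that event $\vartheta$ vanishes on every vector supported in one of the $\mathcal S_j$. The algorithm then receives the same answers from $\mathbf T$ as from $\mathbf T^0$, and returns the same output. By Lemma 12, its error exceeds $\frac12\|x^\star\|$. Averaging over the random choices completes the proof. □
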